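# A Short Convergence Proof for the Adaptive Loss Scaling Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

ALSO, proposed by Feoktistov et al. (2025), trains a model against worst-case data weights by pairing Adam with entropic mirror ascent. Its main guarantee is $\varepsilon$-stationarity for non-convex losses after $\mathcal O(\varepsilon^{-2})$ iterations with batches of size $\mathcal O(\sigma^2/\varepsilon^2)$. We give a short proof of this guarantee. The idea is to place the KL divergence to the current weights *inside* the maximum that defines the robust objective. The resulting potential satisfies a one-step inequality, and the theorem follows by summing it. The proof needs no tracking recursion for the optimal weights, no auxiliary copy of the algorithm, and no smoothness of the KL divergence. It also covers negative momentum, weight decay, coordinate-wise Adam and constant $\beta_1$, which the original argument leaves out. We make explicit the constants hidden in the original statement. We also show that positive weight decay requires two corrections to that statement, and we supply them.

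## 1 Introduction

Distributionally Robust Optimization (DRO) replaces the average training loss by the loss under adversarial data weights. With a KL penalty on the weights, it takes the form

$$\min_{\theta\in\mathbb R^d}\ \max_{\pi\in\mathcal D_\pi}\Big\{h(\theta,\pi):=\langle \pi,F(\theta)\rangle+\frac\tau2\|\theta\|^2-\lambda\,\mathrm{KL}[\pi\|\hat\pi]\Big\},\tag{1}$$

where $F(\theta)$ lists the losses of the data groups. Feoktistov et al. (2025) designed ALSO for this problem and bounded its complexity in the stochastic non-convex case. Three difficulties account for the length of their proof:

- **A moving target.** The best response $\pi^*(\theta^k)$ changes at every step. KL has no triangle inequality, so following $\mathrm{KL}[\pi^*(\theta^k)\|\pi^k]$ takes a long recursion. That recursion uses a Lipschitz constant of $\nabla\mathrm{KL}$, which is infinite on the full simplex.
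- **Random denominators.** Adam's denominator is correlated with the gradient noise. The original proof therefore generates it from a separate copy of the process.
- **Momentum.** The first moment is unrolled into double sums, leaving an error that forces $\beta_1=\mathcal O(\varepsilon)$.

This paper avoids all three. Our contributions are:

- **A single potential.** We use $V_k=\max_u\{h(\theta^k,u)+\mu\,\mathrm{KL}[u\|\pi^k]\}$ with $0<\mu\le\lambda/2$. Two consecutive maxima can be compared at the same point $u$. The movement of the maximizer then enters with a favorable sign (Lemma 4).
- **A pathwise treatment of Adam.** One deterministic lemma handles both the momentum and the denominators (Lemma 2).
- **An explicit statement.** We recover the complexity of ALSO with all parameter dependence displayed (Theorems 1 and 2). Appendix B shows why the printed statement cannot be read with absolute constants.

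## 2 Background

The standard analysis of non-convex–strongly-concave problems is due to Lin et al. (2020). It shows that the primal function is smooth, that the best response is Lipschitz, and that the dual error contracts up to a drift. It then couples two recursions. Guo et al. (2021) extend this scheme to Adam-type steps. Their dual step is Euclidean and their Adam denominators are assumed bounded, so their result does not apply to ALSO.

Bylinkin et al. (2025) carry the scheme over to Bregman dual steps for deterministic, jointly smooth problems. The proof of Feoktistov et al. (2025, Appendix E) builds on that work and is the only earlier proof for ALSO that we know. It treats a simplified method, with no negative momentum, with $\tau=0$, and with a scalar denominator supplied by the copy process. We use none of the lemmas of these papers. The ideas we borrow are credited in Section 6.

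## 3 Problem Statement

There are $n$ samples in $c$ groups, and group $i$ has losses $f_{i,1},\dots,f_{i,n_i}$. In problem (1),

$$F_i(\theta)=\frac cn\sum_{j=1}^{n_i}f_{i,j}(\theta),\qquad \mathcal D_\pi=\Delta_{c-1}\cap U,\qquad \lambda>0,\quad\tau\ge0,$$

where $\Delta_{c-1}$ is the probability simplex and $U$ is an uncertainty set. We write

$$\Phi(\theta)=\max_{\pi\in\mathcal D_\pi}h(\theta,\pi),\qquad \pi^*(\theta)=\arg\max_{\pi\in\mathcal D_\pi}h(\theta,\pi),\qquad J(\theta,\pi)=\sum_i\pi_i\nabla F_i(\theta).$$

Thus $\nabla_\theta h=J+\tau\theta$. A norm without a subscript is Euclidean.

## 4 ALSO – Adaptive Loss Scaling Optimizer

**Algorithm 1 (ALSO).** Set $m^0=v^0=g^0=0$, $p^0=0$ and $\pi^0=\hat\pi$. For $k=1,\dots,T$:

1. From a batch of size $B$, compute estimates $g^k$ of $J(\theta^{k-1},\pi^{k-1})$ and $p^k$ of $F(\theta^{k-1})$.
2. $\hat g^k=(1+\alpha)g^k-\alpha g^{k-1}+\tau\theta^{k-1}$ and $\hat p^k=(1+\alpha)p^k-\alpha p^{k-1}$.
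3. $m^k=\beta_1m^{k-1}+(1-\beta_1)\hat g^k$ and $v^k=\beta_2v^{k-1}+(1-\beta_2)(\hat g^k)^2$.
4. $\theta^k=\theta^{k-1}-\gamma_\theta\, m^k/b^k$, where $b^k=\delta+\sqrt{v^k}$.
5. $\pi^k=\arg\max_{\pi\in\mathcal D_\pi}\{\gamma\langle\hat p^k,\pi\rangle-\gamma\lambda\,\mathrm{KL}[\pi\|\hat\pi]-\mathrm{KL}[\pi\|\pi^{k-1}]\}$.

**Discussion.** Lines 3–4 act coordinate-wise, and $\delta>0$ is Adam's stabilizer. As in the original analysis, there is no bias correction and the weights move in the ascent direction. The remark after Lemma 2 covers scalar denominators.

Line 5 contains all three weight updates of Feoktistov et al. (2025). In terms of their stepsize $\gamma_\pi$:

- Option I has $\gamma=\gamma_\pi$ and $\mathcal D_\pi=\Delta_{c-1}$.
- Option II has $\gamma=\gamma_\pi/(1+\gamma_\pi\lambda)$.
- The linearized step in their appendix has $\gamma=\gamma_\pi/(1-\gamma_\pi\lambda)$.

### 4.1 Convergence of ALSO

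We keep the three original assumptions.

**Assumption 1.** The set $\mathcal D_\pi$ is closed and convex, and $\hat\pi$ is an interior point of it within the hyperplane $\sum_i\pi_i=1$. In particular, $\hat\pi_{\min}:=\min_i\hat\pi_i>0$.

**Assumption 2.** Each $f_{i,j}$ is $K_{i,j}$-Lipschitz and $L_{i,j}$-smooth.

**Assumption 3.** Conditionally on the past, the errors $\xi^k=g^k-J(\theta^{k-1},\pi^{k-1})$ and $\zeta^k=p^k-F(\theta^{k-1})$ have mean zero. They satisfy $\mathbb E\|\xi^k\|^2\le\sigma^2/B$ and $\mathbb E\|\zeta^k\|^2\le\sigma^2/B$.

The problem constants are

$$K=\frac cn\max_i\sum_jK_{i,j}>0,\qquad L\ge\max\Big\{\frac cn\max_i\sum_jL_{i,j}+\tau+K,\ \lambda\Big\},\qquad\kappa=\frac L\lambda,$$

$$\Delta_\Phi=\Phi(\theta^0)-\inf\Phi<\infty,\qquad D_0=\mathrm{KL}[\pi^*(\theta^0)\|\pi^0].$$

We also put

$$\ell=2+\log(1/\hat\pi_{\min}),\qquad G_0=\alpha\min\{K,\tau\|\theta^0\|\}.$$

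**Definition 1 (Output).** Draw $\iota$ uniformly from $\{1,\dots,T\}$. Return $\hat\theta=\theta^\iota$ if $\tau\|\theta^\iota\|\le2K$, and $\hat\theta=0$ otherwise. The output is *$\varepsilon$-stationary* if $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\varepsilon^2$.

For $\tau=0$, the output is simply a uniformly random iterate. Below, $C$ and the constants in our $\mathcal O(\cdot)$ bounds are absolute.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\alpha\in[0,1]$, $0\le\beta_1\le\sqrt{\beta_2}<1$, $\gamma_\pi=\lambda/(8L^2)$, and*

$$0<\eta:=\frac{\gamma_\theta}{\delta}\le\Big(10L+\frac{720\,\ell\kappa^2K^2}{\lambda}\Big)^{-1}.\tag{2}$$

*Then*

$$\frac1T\sum_{k=1}^T\mathbb E\min\{\|\nabla\Phi(\theta^k)\|^2,\delta^2\}\le\frac{C}{(1-\beta_1)^2}\Big(\frac{\Delta_\Phi/\eta+\kappa^2K^2D_0+G_0^2}{T}+\frac{\sigma^2}B\Big).\tag{3}$$

*If $\delta\ge K$, then $\mathbb E\|\nabla\Phi(\hat\theta)\|^2$ is at most nine times the right-hand side.*

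Substituting parameters gives the main theorem of Feoktistov et al. (2025, Section 5.1).

**Theorem 2.** *Let Assumptions 1–3 hold, let $\alpha\in[0,1]$, and put*

$$\Lambda=\max\Big\{1,\ \frac{L+K^2}{K+\sigma},\ \frac\ell\kappa\Big\}.$$

*Choose*

$$\delta=K+\sigma,\qquad\gamma_\theta=\frac{\lambda^4}{730\Lambda L^4},\qquad\gamma_\pi=\frac\lambda{8L^2},\qquad\beta_2\in[0,1),\qquad0\le\beta_1\le\min\{0.9,\sqrt{\beta_2}\}.$$

*Then, up to rounding, the output is $\varepsilon$-stationary with $B=\mathcal O(\sigma^2/\varepsilon^2)$ and*

$$T=\mathcal O\Big(\Lambda\,\frac{L^2(K+\sigma)}{\lambda^2\varepsilon^2}\max\Big\{\Delta_\Phi\frac{L^2}{\lambda^2},\,D_0\Big\}+\frac{G_0^2}{\varepsilon^2}\Big).\tag{4}$$

*In both theorems, $G_0$ can be dropped if the first step uses $\hat g^1=g^1+\tau\theta^0$.*

Appendix A contains the complete proofs.

**Discussion.** The printed bound is (4) without $\Lambda$ and $G_0$. Its regime $\beta_1=\mathcal O(\varepsilon/\kappa^2)$, $\beta_2=1-\mathcal O(\varepsilon^2)$ lies in our range for small $\varepsilon$. So does the usual pair $(0.9,0.999)$.

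The factor $\Lambda$ is a constant under the conventions of the original proof:

- That proof starts the denominator at $L$ and bounds it by $\mathcal O(K+\sigma)$.
- It records a coefficient of order $\kappa^2L^2$ in front of $D_0$ as $\mathcal O(\kappa^2(K+\sigma))$. Our coefficient $\kappa^2K^2$ is no larger.
- Its $L$ is at least $\lambda L_\psi$, where $L_\psi$ is the Lipschitz constant of $\nabla\mathrm{KL}[\cdot\|\hat\pi]$. For $c\ge2$, differentiating at $\hat\pi$ gives $L_\psi\ge1/(\sqrt2\,\hat\pi_{\min})$. Hence $\ell\le3\kappa$ there.

The term $G_0$ and the test in Definition 1 both disappear when $\tau=0$, the case treated by the original proof. For $\tau>0$, the printed bound is false without some correction of each kind (Appendix B).

Finally, the largest stepsize allowed by (2) gives a coefficient $\mathcal O(L+\ell\kappa^3K)$ in front of $\Delta_\Phi/\varepsilon^2$. This replaces one power of $\kappa$ in the original bound by a logarithm.

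## 5 Limitations

We simplify the analysis and do not claim optimal dependence on $\kappa$, $\ell$ or $G_0$. Like the original proof, ours uses large batches and omits bias correction. Theorem 2 also keeps the denominators above a level comparable to the gradient bound. For a very small $\delta$, estimate (3) still holds, but it controls only a truncated gradient norm.

## 6 Related Work

**Envelope potentials.** Davis and Drusvyatskiy (2019) use the Moreau envelope as a potential in stochastic minimization. Zhang and He (2018) and Fatkhullin and He (2024) develop Bregman versions. From this line of work we take the comparison of consecutive envelopes at a common point. Our envelope acts on the dual variable and has the opposite sign, rewarding distance from the current iterate. The regularizer in (1) keeps the inner problem concave. For Euclidean min–max problems, Yang et al. (2022) also work with a single potential, built from the dual gap.

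**Adaptive methods.** Combining a large batch with Adam's stabilizer goes back to Zaheer et al. (2018), and Guo et al. (2021) use a pathwise descent inequality. Solving the momentum recursion for the gradient is the device of Alacaoglu et al. (2020). Bounding the second moments by the preconditioned gradients is a self-bounding argument of the kind used by Wang et al. (2023). Lemma 2 combines these ideas.

**Mirror steps.** Lemma 1 is the classical three-point inequality (Chen and Teboulle, 1993). Charging the noise to the movement of the iterates is also standard (Lan, 2012), and the original proof does this too.

## 7 Conclusion

The convergence of ALSO follows from one inequality for an envelope of the objective, together with elementary estimates for Adam and for the starting point. The argument applies to the algorithm with its own denominators and negative momentum, on any admissible uncertainty set, including the whole simplex.

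## Appendix A. Convergence of ALSO

### A.1 Definitions

We use two textbook results.

- *Pinsker's inequality:* $\mathrm{KL}[u\|w]\ge\frac12\|u-w\|_1^2$ for probability vectors $u,w$.
- *Danskin's theorem:* if $h$ and $\nabla_\theta h$ are continuous, $\mathcal D_\pi$ is compact and the maximizer is unique, then $\Phi$ is differentiable and $\nabla\Phi(\theta)=\nabla_\theta h(\theta,\pi^*(\theta))$.

By Assumption 2, $\|J\|\le K$ and

$$\|F(\theta)-F(\theta')\|_\infty\le K\|\theta-\theta'\|,\qquad\|J(\theta,u)-J(\theta',u')\|\le L\|\theta-\theta'\|+K\|u-u'\|_1.\tag{5}$$

The second inequality also holds for $\nabla_\theta h$ in place of $J$.

Put $\rho=\gamma\lambda$ and $\mu=80\eta K^2/\rho$. Since $\gamma_\pi\lambda=1/(8\kappa^2)\le1/8$, each of the three choices of $\gamma$, together with (2), gives

$$\frac1{9\kappa^2}\le\rho\le\frac1{7\kappa^2},\qquad\mu\le720\,\eta\kappa^2K^2\le\frac\lambda\ell\le\frac\lambda2,\qquad\eta L\le\frac1{10}.\tag{6}$$

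**The potential.** Define

$$H_k(u)=h(\theta^k,u)+\mu\,\mathrm{KL}[u\|\pi^k],\qquad u^k=\arg\max_{u\in\mathcal D_\pi}H_k(u),\qquad V_k=H_k(u^k).$$

Clearly $V_k\ge\Phi(\theta^k)$. We abbreviate

$$s^k=\theta^k-\theta^{k-1},\qquad z^k=\nabla_\theta h(\theta^k,u^k),\qquad J^k=J(\theta^k,\pi^k),\qquad y^k=\pi^k-u^k,$$

$$r_k=\sqrt{2\,\mathrm{KL}[u^k\|\pi^k]},\qquad a_k=\|u^k-u^{k-1}\|_1+\|\pi^k-\pi^{k-1}\|_1.$$

Then $\|y^k\|_1\le r_k$ and $\|y^k-y^{k-1}\|_1\le a_k$.

**The first weight update.** Since $p^0=0$ and $\pi^0=\hat\pi$, the point $\pi^1$ maximizes $\frac{(1+\alpha)\gamma}{1+\rho}\langle p^1,\pi\rangle-\mathrm{KL}[\pi\|\hat\pi]$. Let

$$\gamma_1=\frac{(1+\alpha)\gamma}{1-\alpha\rho}\in[\gamma,3\gamma],\qquad\text{so that}\qquad\frac{\gamma_1}{1+\gamma_1\lambda}=\frac{(1+\alpha)\gamma}{1+\rho}.$$

Set $q^1=p^1$, and $(\gamma_k,q^k)=(\gamma,\hat p^k)$ for $k\ge2$. Line 5 then holds for every $k$ with $(\gamma_k,q^k)$ in place of $(\gamma,\hat p^k)$.

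### A.2 Auxiliary lemmas

**Lemma 1 (Three-point inequality).** *Let $\phi(u)$ be an affine function minus $\nu\sum_iu_i\log u_i$, with $\nu>0$. Its maximizer $w$ on $\mathcal D_\pi$ is unique and has positive entries. For all $u\in\mathcal D_\pi$,*

$$\phi(u)\le\phi(w)-\nu\,\mathrm{KL}[u\|w]\le\phi(w)-\frac\nu2\|u-w\|_1^2.$$

*Proof.* Uniqueness follows from strict concavity. If $w$ had a zero entry, the derivative at $w$ towards $\hat\pi$ would be $+\infty$, contradicting optimality. Now $\phi(u)=\phi(w)+\langle\nabla\phi(w),u-w\rangle-\nu\,\mathrm{KL}[u\|w]$, and the inner product is nonpositive. Pinsker's inequality gives the last bound. ∎

The lemma applies to $h(\theta,\cdot)$ with $\nu=\lambda$, to Line 5 with $\nu=1+\gamma_k\lambda$, and to $H_k$ with $\nu=\lambda-\mu$. In particular, all the quantities in A.1 are well defined.

The next lemma holds for every realization of the noise.

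**Lemma 2 (Adam).** *Let $Q=\delta\sum_{k=1}^T\sum_i(m_i^k)^2/b_i^k$. With sums over $k=1,\dots,T$,*

$$\sum\|s^k\|^2\le\eta^2Q,\qquad\sum\langle\hat g^k,s^k\rangle\le-\frac\eta2Q,\qquad\sum\min\{\|\hat g^k\|^2,\delta^2\}\le\frac{36\,Q}{(1-\beta_1)^2}.$$

*Proof.* We use only these properties of the denominators:

$$\delta\le b^k\le2\delta+\sqrt{v^k},\qquad b^k\ge\sqrt{\beta_2}\,b^{k-1}\ge\beta_1b^{k-1}.\tag{7}$$

The first claim follows from $b^k\ge\delta$.

Let $\langle x,x'\rangle_{(k)}=\delta\sum_ix_ix_i'/b_i^k$, so that $Q=\sum\|m^k\|_{(k)}^2$. Line 3 and (7) give

$$(1-\beta_1)\hat g^k=m^k-\beta_1m^{k-1},\qquad\sum\|\beta_1m^{k-1}\|_{(k)}^2\le\beta_1Q.$$

By the Cauchy–Schwarz and triangle inequalities,

$$\sum\langle\hat g^k,m^k\rangle_{(k)}\ge\frac{1-\sqrt{\beta_1}}{1-\beta_1}Q\ge\frac Q2,\qquad\sum\|\hat g^k\|_{(k)}^2\le\frac{4Q}{(1-\beta_1)^2}.$$

Since $\langle\hat g^k,s^k\rangle=-\eta\langle\hat g^k,m^k\rangle_{(k)}$, the second claim follows.

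Let $W_k=\delta\sum_iv_i^k/b_i^k$. Then $W_0=0$, and (7) gives $W_k\le\sqrt{\beta_2}\,W_{k-1}+(1-\beta_2)\|\hat g^k\|_{(k)}^2$. Hence $\sum W_k\le2\sum\|\hat g^k\|_{(k)}^2$.

If all $v_i^k\le\delta^2$, then $b^k\le3\delta$ and $\|\hat g^k\|^2\le3\|\hat g^k\|_{(k)}^2$. Otherwise $W_k\ge\delta^2/3$. In both cases,

$$\min\{\|\hat g^k\|^2,\delta^2\}\le3\|\hat g^k\|_{(k)}^2+3W_k.$$

Summing proves the third claim. ∎

*Remark.* The original analysis uses the scalar rule $(b^k)^2=\beta_2(b^{k-1})^2+(1-\beta_2)\|\hat g^k\|^2$ with $\beta_2\ge1-1/T$. Take $b^0=2\delta$, $T\ge2$, and let $v^k$ be the scalar moving average of $\|\hat g^k\|^2$. Then $(b^k)^2=4\beta_2^k\delta^2+v^k$ with $\beta_2^k\ge1/4$, so (7) holds. The same proof works with $W_k=\delta v^k/b^k$, and both theorems cover this variant.

**Lemma 3 (Starting point).** *We have*

$$V_0\le\Phi(\theta^0)+6\mu D_0,\qquad\Gamma:=\alpha\|J^0\|\le\sqrt{\Delta_\Phi/\eta}+K\sqrt{2D_0}+G_0.$$

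*Proof.* Let $w=\pi^*(\theta^0)$, $x_i=w_i/\hat\pi_i$ and $t=\mu/(\lambda-\mu)\le1/(\ell-1)$. By Lemma 1 and $\log x\le x-1$, the point $u=u^0$ satisfies

$$V_0-\Phi(\theta^0)\le\mu\,\mathrm{KL}[u\|\hat\pi]-\lambda\,\mathrm{KL}[u\|w]=\frac\mu t\sum_iu_i\log\frac{w_ix_i^t}{u_i}\le\frac\mu t\sum_i\hat\pi_i(x_i^{1+t}-1).$$

On $(0,1/\hat\pi_{\min}]$ we have $x^t\le e$, and therefore

$$x^{1+t}-1-(1+t)(x-1)\le2et\,(x\log x-x+1).$$

Indeed, both sides vanish at $x=1$ together with their first derivatives, and their second derivatives satisfy $t(1+t)x^{t-1}\le2et/x$. Average this inequality over $x=x_i$ with weights $\hat\pi_i$. The linear terms vanish, so $V_0-\Phi(\theta^0)\le2e\mu D_0\le6\mu D_0$.

Next, Lemma 1 and (5) give, for all $s\in\mathbb R^d$ and $u\in\mathcal D_\pi$,

$$h(\theta^0+s,u)\le\Phi(\theta^0)-\frac\lambda2\|u-w\|_1^2+\langle\nabla\Phi(\theta^0),s\rangle+K\|u-w\|_1\|s\|+\frac L2\|s\|^2.$$

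Maximizing over $u$ and minimizing over $s$ yields $\|\nabla\Phi(\theta^0)\|^2\le2(L+K^2/\lambda)\Delta_\Phi\le\Delta_\Phi/\eta$. Finally, $\|J^0\|$ is at most $K$, and it is also at most $\|\nabla\Phi(\theta^0)\|+K\sqrt{2D_0}+\tau\|\theta^0\|$. ∎

### A.3 Main lemma and theorem

#### A.3.1 Main lemma

**Lemma 4 (One step).** *For every $k\ge1$,*

$$V_k-V_{k-1}\le\langle z^k,s^k\rangle+\frac L2\|s^k\|^2-\frac\mu4(\rho r_k^2+a_k^2)+\mu\gamma_k\langle q^k-F(\theta^k),y^k\rangle.$$

*Proof.* Write $u=u^k$ and split the difference as

$$V_k-V_{k-1}=\underbrace{H_{k-1}(u)-V_{k-1}}_{(\mathrm I)}+\underbrace{h(\theta^k,u)-h(\theta^{k-1},u)}_{(\mathrm{II})}+\mu\underbrace{\big(\mathrm{KL}[u\|\pi^k]-\mathrm{KL}[u\|\pi^{k-1}]\big)}_{(\mathrm{III})}.$$

Lemma 1 for $H_{k-1}$, with $\lambda-\mu\ge\mu$, gives $(\mathrm I)\le-\frac\mu2\|u^k-u^{k-1}\|_1^2$.

Smoothness of $h(\cdot,u)$ gives $(\mathrm{II})\le\langle z^k,s^k\rangle+\frac L2\|s^k\|^2$.

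Lemma 1 for Line 5 gives

$$(\mathrm{III})\le-\gamma_k\lambda\,\mathrm{KL}[u\|\pi^k]-\mathrm{KL}[\pi^k\|\pi^{k-1}]+\gamma_k\big(h(\theta^k,\pi^k)-h(\theta^k,u)\big)+\gamma_k\langle q^k-F(\theta^k),y^k\rangle.$$

Since $H_k(\pi^k)\le H_k(u)$, we have $h(\theta^k,\pi^k)-h(\theta^k,u)\le\mu\,\mathrm{KL}[u\|\pi^k]$. Also $\gamma_k(\lambda-\mu)\ge\rho/2$. Therefore

$$(\mathrm{III})\le-\frac\rho4r_k^2-\frac12\|\pi^k-\pi^{k-1}\|_1^2+\gamma_k\langle q^k-F(\theta^k),y^k\rangle.$$

Add the three bounds and use $\|u^k-u^{k-1}\|_1^2+\|\pi^k-\pi^{k-1}\|_1^2\ge a_k^2/2$. ∎

#### A.3.2 Main theorem

*Proof of Theorem 1.* For a random sequence $x$ of vectors or scalars, define the norm $[\![x]\!]=\big(\sum_{k=1}^T\mathbb E\|x^k\|^2\big)^{1/2}$. Set

$$M^2=\mathbb EQ,\qquad X^2=K^2\big([\![r]\!]^2+[\![a]\!]^2/\rho\big),\qquad N^2=T\sigma^2/B.$$

These quantities are finite. Indeed, $\hat g^k$, $m^k$ and $\theta^k$ are square integrable by induction, and $\|y^k\|_1\le2$. Summing Lemma 4 then bounds $\sum(\rho r_k^2+a_k^2)$ by an integrable variable.

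By Lemma 2, the definition of $X$ and Assumption 3,

$$[\![s]\!]\le\eta M,\qquad K[\![r]\!]\le X,\qquad K[\![a]\!]\le\sqrt\rho\,X\le X/2,\qquad[\![\xi]\!]\le N,\qquad[\![\zeta]\!]\le N.$$

Below, $s^0$, $\xi^0$, $\zeta^0$ and $J^{-1}$ are zero.

**Error in the $\theta$-step.** Line 2 gives

$$\hat g^k-z^k=\big(\nabla_\theta h(\theta^{k-1},\pi^{k-1})-z^k\big)+\alpha(J^{k-1}-J^{k-2})+(1+\alpha)\xi^k-\alpha\xi^{k-1}.$$

By (5), the first term has norm at most $L\|s^k\|+K(a_k+r_k)$. The second has norm $\Gamma$ for $k=1$, and at most $L\|s^{k-1}\|+Ka_{k-1}$ for $k\ge2$. Since $\eta L\le1/10$,

$$[\![\hat g-z]\!]\le M/5+2X+3N+\Gamma.\tag{8}$$

**Error in the $\pi$-step.** For $k\ge2$,

$$q^k-F(\theta^k)=F(\theta^{k-1})-F(\theta^k)+\alpha\big(F(\theta^{k-1})-F(\theta^{k-2})\big)+(1+\alpha)\zeta^k-\alpha\zeta^{k-1},$$

while $q^1-F(\theta^1)=F(\theta^0)-F(\theta^1)+\zeta^1$. As $\gamma_1\le3\gamma$, for every $k$ we can write

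$$\gamma_k\big(q^k-F(\theta^k)\big)=\gamma\big(R^k+\omega_k\zeta^k-\alpha\zeta^{k-1}\big),\qquad\|R^k\|_\infty\le K(3\|s^k\|+\|s^{k-1}\|),$$

with deterministic $\omega_k\in[0,3]$.

By unbiasedness, $\mathbb E\langle\zeta^k,y^k\rangle=\mathbb E\langle\zeta^k,y^k-y^{k-1}\rangle$. Likewise $\mathbb E\langle\zeta^{k-1},y^k\rangle=\mathbb E\langle\zeta^{k-1},y^k-y^{k-2}\rangle$ for $k\ge2$. These increments of $y$ have $\ell_1$-norms at most $a_k$ and $a_k+a_{k-1}$. The Hölder and Cauchy–Schwarz inequalities now give

$$\sum_k\mu\gamma_k\,\mathbb E\langle q^k-F(\theta^k),y^k\rangle\le\mu\gamma\big(4K[\![s]\!][\![r]\!]+5N[\![a]\!]\big)\le\eta\,(MX+160NX).\tag{9}$$

The last step uses $4\mu\gamma\le2\rho\le1$ for the first term. For the second it uses $\mu\gamma=80\eta K^2/\lambda$ and $K\sqrt\rho/\lambda\le1/\sqrt7$.

**Summation.** Sum Lemma 4 over $k$, take expectations and divide by $\eta$. We have $V_T\ge\inf\Phi$ and $\frac\mu4(\rho[\![r]\!]^2+[\![a]\!]^2)=20\eta X^2$. Write $z^k=\hat g^k+(z^k-\hat g^k)$ and apply Lemma 2 and (9):

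$$\frac12M^2+20X^2\le\frac{V_0-\inf\Phi}\eta+M[\![\hat g-z]\!]+\frac1{20}M^2+MX+160NX.$$

Insert (8) and use $3MX\le M^2/8+18X^2$:

$$\frac18M^2+2X^2\le\frac{V_0-\inf\Phi}\eta+M(3N+\Gamma)+160NX.$$

Young's inequality, Lemma 3 and the bound $\mu/\eta\le720\kappa^2K^2$ yield

$$M^2+X^2+\Gamma^2=\mathcal O\big(\Delta_\Phi/\eta+\kappa^2K^2D_0+G_0^2+N^2\big).\tag{10}$$

**Return to $\nabla\Phi$.** Lemma 1 for $h(\theta^k,\cdot)$ gives

$$\Phi(\theta^k)\le V_k\le\Phi(\theta^k)-\frac\lambda2\|u^k-\pi^*(\theta^k)\|_1^2+\frac\mu2r_k^2.$$

Hence $\|u^k-\pi^*(\theta^k)\|_1\le r_k$, and so $\|\nabla\Phi(\theta^k)-z^k\|\le Kr_k$. By the triangle inequality and Lemma 2,

$$\big[\!\big[\min\{\|\nabla\Phi(\theta^k)\|,\delta\}\big]\!\big]\le\frac{6M}{1-\beta_1}+[\![\hat g-z]\!]+X.$$

Square this, apply (8) and (10), and divide by $T$. This proves (3).

For the output, note that $\|\nabla\Phi(\theta)-\tau\theta\|\le K$ for all $\theta$. If $\tau\|\theta^\iota\|\le2K$, then $\|\nabla\Phi(\theta^\iota)\|\le3K$. Otherwise $\|\nabla\Phi(\theta^\iota)\|>K\ge\|\nabla\Phi(0)\|$. For $\delta\ge K$, both cases give $\|\nabla\Phi(\hat\theta)\|\le3\min\{\|\nabla\Phi(\theta^\iota)\|,\delta\}$. ∎

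*Proof of Theorem 2.* Here $1/\eta=730\Lambda\kappa^4(K+\sigma)\ge10L+720\ell\kappa^3K$. Since $K/\lambda\le\kappa$, condition (2) holds. Moreover, $\delta\ge K$, $K^2\le\Lambda(K+\sigma)$ and $1-\beta_1\ge0.1$. Theorem 1 gives

$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=\mathcal O\Big(\frac{\Lambda\kappa^2(K+\sigma)(\kappa^2\Delta_\Phi+D_0)+G_0^2}{T}+\frac{\sigma^2}B\Big),$$

which is at most $\varepsilon^2$ for the stated $B$ and $T$. If $\hat g^1=g^1+\tau\theta^0$, then $\Gamma$ is absent from (8), so $G_0$ never enters. ∎

## Appendix B. Examples for Section 4.1

These examples are not used in the proof. They show that the printed bound, read with absolute constants and a uniformly random iterate, does not hold. Throughout, $\sigma=\beta_1=0$. In the last three examples, $\lambda=1$, the constants $K$ and $L$ are fixed, and so are $\gamma_\theta$, $\delta$ and $\beta_2$.

**The constant depends on the scale.** Let $\tau=0$, $\lambda=P$ and $F_i(\theta)=f(P\theta)/P$ for all $i$, where $f$ is smooth, Lipschitz and bounded below. Start at $x^0/P$. A run with stepsize $\gamma_\theta$ has the same gradients as a run on $f$ from $x^0$ with stepsize $P\gamma_\theta$. So the best achievable number of iterations does not depend on $P$. But as $P\to\infty$, $K$ and $\kappa$ stay bounded, $D_0=0$ and $\Delta_\Phi\to0$. The printed bound tends to zero.

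**A start-up term is needed when $\alpha\tau>0$.** Let $d=1$, $F_i(\theta)=\theta$, $\alpha=\tau=1$, $\eta\le1/2$ and $\theta^0=-1-2\varepsilon$ with $\varepsilon\le1/4$. Then $\Phi'(\theta)=\theta+1$, $\Delta_\Phi=2\varepsilon^2$ and $D_0=0$, so the printed bound is $\mathcal O(1)$. However, $\hat g^1=1-2\varepsilon$, and $\hat g^k=\Phi'(\theta^{k-1})$ for $k\ge2$. Therefore

$$|\Phi'(\theta^k)|\ge(1-\eta)^{k-1}\frac{\gamma_\theta}{2(1+\delta)},$$

and $\Omega(\log(1/\varepsilon))$ iterations are required.

**A uniform iterate fails when $\tau>0$.** Let $d=1$, $F\equiv0$, $\tau=\varepsilon=1$ and $\theta^0=P$. The printed bound is $T=\mathcal O(P^2)$. Each step has length at most $\gamma_\theta/\sqrt{1-\beta_2}$, so the first $\Omega(P)$ iterates exceed $P/2$. Hence $\frac1T\sum_k|\Phi'(\theta^k)|^2=\Omega(P)$, which is unbounded.

**The constant depends on $\hat\pi$ and $U$.** Let $\alpha=\tau=0$, $c=3$, $d=2$ and $\theta^0=(2,0)$. For large $P$, take

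$$\hat\pi\propto(1,1,e^{-P^2}),\qquad U=\{\pi:\pi_1-\pi_2\le P\pi_3\},$$

$$F(\theta)=\sqrt{1+\theta_1^2}\,(1,1,1)+(P+\omega(\theta))\,(1,-1,0),\qquad\omega(\theta)=1-\theta_1+\theta_2.$$

Write $\pi(t,y)\propto(e^y,e^{-y},e^{P(t-y)})$. This point is feasible exactly when

$$2\sinh y\le Pe^{P(t-y)}.\tag{11}$$

The KKT conditions give $\pi^*(\theta)=\pi(\omega,y)$ with $y=P+\omega-\nu$, where $\nu\ge0$ is the multiplier of the constraint. For bounded $\theta$ and large $P$, the choice $\nu=0$ is infeasible, so (11) is an equality. Hence $y>0$, $y\to\max\{\omega,0\}$ and $\pi_3^*\le1/P$. Uniformly on bounded sets,

$$\nabla\Phi(\theta)\to\Big(\frac{\theta_1}{\sqrt{1+\theta_1^2}}-x,\ x\Big),\qquad x=\tanh\max\{\omega(\theta),0\}.$$

On the line $\theta_2=0$ this limit has norm above $0.3$. Indeed, $x\ge\tanh\frac12$ when $\theta_1\le\frac12$, and otherwise the two entries sum to at least $1/\sqrt5$.

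At $\theta^0$ we have $\omega=-1$ and $\pi_3^*\le e^{-P}$. Since $\Phi\ge h(\cdot,\hat\pi)\ge1$,

$$D_0\le\log3+P^2e^{-P}\le2,\qquad\Delta_\Phi\le\sqrt5-1+P^2e^{-P}\le2.$$

So for $\varepsilon=1/4$ the printed bound is at most a constant independent of $P$.

Now fix $T$. Steps have length at most $\eta K$, so the first $T$ iterates stay in a bounded set. With $\bar\rho=\rho/(1+\rho)$, the KKT conditions for Line 5 give $\pi^k=\pi(t_k,y_k)$, where $(t_0,y_0)=(-P,0)$ and

$$t_k=(1-\bar\rho)t_{k-1}+\bar\rho\,\omega(\theta^{k-1}),\qquad y_k=(1-\bar\rho)y_{k-1}+\bar\rho\,(P+\omega(\theta^{k-1}))-\nu_k.$$

By induction $y_k\ge0$, because either the multiplier $\nu_k$ is zero or (11) is an equality. As $P\to\infty$ we have $t_k\to-\infty$, so (11) forces $y_k\to0$. Thus $\partial_{\theta_2}h(\theta^k,\pi^k)=\pi_1^k-\pi_2^k\to0$, and $\theta_2^k\to0$. For large $P$, none of the first $T$ iterates is $\frac14$-stationary.
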